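\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathrm{MM}}

\begin{document}
\title{Clock Resonance in High-frequency Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Ding (2024) showed that the equilibrium of two market makers who quote on a common time grid converges to the equilibrium of a continuous-time game, provided the latter is unique. We ask what the limit is when each maker has her own sampling frequency. For one side of the book with undominated quotes, we find the limiting equilibrium values, with error $O(\Delta)$ and without a uniqueness assumption. If the makers never revise simultaneously, then apart from finitely many borderline cases these are the values of the same continuous-time game with the loss from being undercut multiplied by a number $\theta$. For a frequency ratio $p/q$ in lowest terms, $\theta$ ranges over $(0,1/(p+q)]$ as the offset between the clocks varies. For an irrational ratio, $\theta=0$. It follows that, for all but finitely many ratios, every Markov perfect equilibrium gives both makers the monopoly value in the limit. In the full two-sided game with generic fees, the same conclusion holds for every asynchronous pair of clocks close to the common clock. The results are stable under small perturbations of the rewards and under weak price impact.
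\end{abstract}
\tableofcontents

\section{Introduction}

A market maker earns the spread between her bid and her ask, and how wide she can keep that spread depends on what her rivals quote. Following \citet{AS}, her problem is usually posed in continuous time, with executions arriving at a rate that falls as the quote moves away from the mid-price. \citet{LZ} and \citet{CX} added competition by letting this rate depend on the other quotes as well.

A trading algorithm acts on a time grid, and \citet{ZD} studied the effect of the grid step $\Delta$. For a single maker they described a tradeoff between accuracy and the cost of learning, and advised each practitioner to choose $\Delta$ according to her priorities. For two makers on a common grid they proved that the discrete-time equilibrium converges to that of a continuous-time game $\mathcal G_0$. This result assumes that $\mathcal G_0$ has only one equilibrium, and it gives no rate.

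Two makers who follow that advice will generally not share a grid. Is $\mathcal G_0$ still the right limit when they use different steps $\Delta_1$ and $\Delta_2$? If it is not, how does the spread depend on $\Delta_1/\Delta_2$?

We find that the answer depends on the arithmetic of the ratio. The two clocks enter the limit through one number $\theta$, which we call their \emph{exposure}. On each side of the book, the limit is $\mathcal G_0$ with the loss from being undercut multiplied by $\theta$ (Theorem~\ref{thm:main}). The largest exposure available at a given ratio is $1/(p+q)$ if the ratio is $p/q$ in lowest terms, and $0$ if it is irrational, so it is a version of Thomae's function. Profits below the monopoly level therefore survive at only finitely many ``resonant'' ratios. Theorem~\ref{thm:main} treats the two sides separately and removes dominated quotes. Theorem~\ref{thm:near} drops both restrictions near the common clock, for generic fees: an arbitrarily small lag or detuning forces the monopoly value in every Markov perfect equilibrium.

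Our equilibrium concept is that of \citet{MT}, and the idea that asynchronous moves can select an efficient outcome goes back to \citet{LM}. Their theorem concerns identical payoffs; see \citet{Tak} for common-interest games and \citet{CKLS} for games with a deadline. Once payoffs differ, history-dependent strategies lead to folk theorems \citep{Yoon,Wen}. The closest result to ours is that of \citet{AI}. In their two-player coordination games with patient players, every Markov perfect equilibrium leads to the Pareto-dominant outcome exactly when that outcome is also risk dominant. With two quotes, risk dominance is the case $\theta=1/2$ of our criterion, whereas at an irrational ratio we need no such condition. Deterministic moves at unequal integer frequencies appear in \citet{LS}, and \citet{BM} show that unequal pricing frequencies can raise prices. \citet{CAK} study pricing algorithms that revise on Poisson clocks. To our knowledge, neither the limit for general periodic clocks nor the selection at irrational ratios has been obtained before.

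Section~\ref{sec:model} describes the model. Section~\ref{sec:conv} identifies the continuous-time limit. Section~\ref{sec:two} treats the two-sided game and clocks that sometimes coincide. Section~\ref{sec:num} works out an example, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{High-frequency Market Making with Two Clocks}\label{sec:model}

We keep the prices and rewards of \citet[Section 5]{ZD} and give each of the makers $\MM_1,\MM_2$ her own clock.

\paragraph{The mid-price and the quotes.}
Prices lie in $\mathcal S_P=\{0,\delta_P,\dots,N_P\delta_P\}$. The mid-price $X_t$ is a continuous-time Markov chain with generator $Q$ on $\mathcal S_X=\{j\delta_P/2:1\le j\le 2N_P-1\}$. A maker who revises at mid-price $x$ posts an ask above $x$ and a bid below $x$. Her quote is replenished after executions and stays in force until her next revision, even if the mid-price moves. We write $a\le b$, and call $a$ \emph{tighter} than $b$, if $a$ has a weakly lower ask and a weakly higher bid.

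\paragraph{The reward rates.}
In \citet{ZD}, an order at distance $d$ from the mid-price and $z$ behind the best price is executed at rate $\Upsilon^-(d)/\Upsilon^+(z)$. We write this rate as $\lambda(d)g(z)$ with $g(0)=1$. A price $a$ facing the rival's price $b$ then earns the expected reward rate
\begin{align*}
u^{\rm ask}(x,a,b)&=(a-x-c^{\rm ask})\,\lambda(|a-x|)\,g((a-b)^+),\\
u^{\rm bid}(x,a,b)&=(x-a-c^{\rm bid})\,\lambda(|a-x|)\,g((b-a)^+),
\end{align*}
where we allow the fees on the two sides to differ.

\begin{assumption}\label{as:1}
The function $\lambda$ is positive. The function $g$ is nonincreasing, with $0\le g(z)<1$ for $z>0$. The fees lie in $[0,\delta_P/2)$.
\end{assumption}

In this model a maker at the best price receives the same flow whether or not her rival matches her. Tight spreads persist because a maker who widens alone loses flow.

We consider two games. Each has a set of quotes $\mathcal A$, a reward rate $u$, and a menu $A(x)\subseteq\mathcal A$ of quotes that may be posted at mid-price $x$. In both we put
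\[
f(x,a):=u(x,a,a),\qquad \ell(x,a,b):=f(x,a)-u(x,a,b),
\]
so that $f$ is a monopolist's reward rate and $\ell$ is the loss from being undercut.
\begin{itemize}
\item In the \emph{two-sided game}, $\mathcal A=\mathcal S_P^2$, $u$ is the sum of the ask and bid rewards, and $A(x)$ contains every pair with the ask above $x$ and the bid below $x$.
\item In the \emph{one-sided game}, $\mathcal A=\mathcal S_P$ and $u=u^{\rm ask}$; the bid side is its mirror image. The menu $A(x)$ contains each ask above $x$ at which $f(x,\cdot)$ is larger than at every tighter ask above $x$. An omitted ask is dominated, since some tighter ask in the menu has at least the same reward rate against every $b$.
\end{itemize}
Under Assumption~\ref{as:1}, both games satisfy, for $a\in A(x)$ and $b\in\mathcal A$,
\begin{equation}\label{eq:P1}
0\le \ell(x,a,b)\le f(x,a),\qquad \ell(x,a,b)=0\iff a\le b .
\end{equation}
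In the one-sided game, $\ell$ is also nonincreasing in $b$, and for $a>a'$ in $A(x)$,
\begin{equation}\label{eq:P2}
f(x,a)>f(x,a'),\qquad \ell(x,a,b)>\ell(x,a',b)\ \text{ whenever } a>b .
\end{equation}

\paragraph{Perturbations.}
We allow the actual reward rate of $\MM_i$ to be any function $u^i$, and the actual generator to be any generator $Q(a^1,a^2)$ depending on the standing quotes, as long as these are entrywise within $\eta$ of $u$ and $Q$. This covers weak price impact, slightly different makers, and a small gain from undercutting. When $\eta=0$, an ask equilibrium and a bid equilibrium together form an equilibrium with undominated quotes on both sides. The one-sided game thus describes makers who run the two sides separately.

\paragraph{The clocks and the equilibrium.}
Maker $\MM_i$ revises at the times
\[
T_i=\{\varphi_i+j\Delta_i:j=0,1,\dots\},\qquad 0<\varphi_i\le\Delta_i .
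\]
The quotes standing at time $0$ are arbitrary. We fix $R\ge1$, put
\[
\Delta:=\max(\Delta_1,\Delta_2),\qquad \eps:=\Delta+\eta,
\]
and assume $\min(\Delta_1,\Delta_2)\ge\Delta/R$. The clocks are \emph{asynchronous} if $T_1\cap T_2=\emptyset$.

When a maker revises, her old quote expires. The payoff-relevant variables are then the time $t$, the mid-price $x$ and the rival's standing quote $b$. A \emph{Markov profile} $\sigma$ specifies a distribution $\sigma_t(\cdot\mid x,b)$ on $A(x)$ for each revision time $t$ and each $(x,b)\in\mathcal S_X\times\mathcal A$. With discount rate $\gamma>0$, the value of $\MM_i$ against her rival $\MM_j$ is
\[
V^i_\sigma(x):=E\Big[\int_0^\infty e^{-\gamma t}u^i(X_t,a^i_t,a^j_t)\,dt\ \Big|\ X_0=x\Big].
\]

\begin{defn}
A Markov profile is a (Markov perfect) \emph{equilibrium} if, from every revision time and every state, each maker's strategy is optimal among all history-dependent strategies. It is \emph{stationary} if $\sigma_t$ depends on $t$ only through the identity of the mover and the time left until the rival's next revision.
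\end{defn}

\section{Continuous-time Limit and Convergence}\label{sec:conv}

This section concerns the one-sided game with asynchronous clocks. We first describe the candidate limits and then state the convergence result.

\subsection{Exposure and the limiting games}

The \emph{exposure} of the clocks is the shortest lead of a rival's revision over one's own, as a fraction of one's own period:
\[
\theta:=\inf\Big\{\frac{t-s}{\Delta_i}:\ i\ne j,\ t\in T_i,\ s\in T_j,\ s<t\Big\}.
\]

\begin{lem}\label{lem:theta}
If $\Delta_1/\Delta_2$ is irrational, then $\theta=0$. If $\Delta_1=ph$ and $\Delta_2=qh$ with $p,q$ coprime, and $\xi\in(0,1)$ is the fractional part of $(\varphi_2-\varphi_1)/h$, then
\[
\theta=\min\Big(\frac{\xi}{q},\frac{1-\xi}{p}\Big)\le\frac1{p+q},
\]
with equality for $\xi=q/(p+q)$.
\end{lem}

For $\vartheta\in[0,1]$, let $\mathcal G_0^\vartheta$ be the continuous-time game with generator $Q$, menus $A(x)$ and reward rate $f-\vartheta\ell$. Its stationary strategies depend on the mid-price alone. It is the ask side of $\mathcal G_0$ with $g$ replaced by $1-\vartheta+\vartheta g$, so the common clock corresponds to $\vartheta=1$. For any real $\vartheta$, put
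\[
K_\vartheta(x):=\{k\in A(x):\ f(x,a)-\vartheta\,\ell(x,a,k)\le f(x,k)\ \text{ for all }a\in A(x)\}.
\]
Let $m(x)$ be the \emph{monopoly quote}, the maximizer of $f(x,\cdot)$ on $A(x)$. It belongs to every $K_\vartheta(x)$. Any other $k\in A(x)$ belongs to $K_\vartheta(x)$ exactly when $\vartheta$ is at least its \emph{threshold}
\[
\max_{a\in A(x),\,a>k}\frac{f(x,a)-f(x,k)}{\ell(x,a,k)} .
\]
There are finitely many thresholds, all positive. We denote the smallest by $\vartheta_0$, with $\vartheta_0=\infty$ if there is none.

A \emph{rule} $k$ selects a quote $k(x)\in A(x)$ for each $x$, and $k\in K_\vartheta$ means that $k(x)\in K_\vartheta(x)$ for all $x$. We write $f^k(x):=f(x,k(x))$ and
\[
W^k:=(\gamma I-Q)^{-1}f^k .
\]
This is each maker's continuous-time value when both follow $k$. In particular, $W^m$ is the monopoly value.

\begin{lem}\label{lem:limit}
The value pairs of the stationary Nash equilibria of $\mathcal G_0^\vartheta$, pure or mixed, are exactly the pairs $(W^k,W^k)$ with $k\in K_\vartheta$.
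\end{lem}

\subsection{Convergence of equilibrium as $\Delta\to0$}

We use $\|\cdot\|$ for the maximum norm.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:1}, there are constants $C$ and $\eps_0>0$, depending only on $u,Q,\gamma,R$, such that the following hold in the one-sided game for all asynchronous clocks with $\eps\le\eps_0$.

(i) For every stationary equilibrium $\sigma$ there is a rule $k\in K_{\theta+C\eps}$ such that
\begin{equation}\label{eq:close}
\|V^i_\sigma-W^k\|\le C\eps\qquad\text{for }i=1,2 .
\end{equation}

(ii) For every rule $k\in K_{\theta-C\eps}$ there is a stationary equilibrium satisfying \eqref{eq:close}. In it, at mid-price $x$, both makers always answer $k(x)$ with $k(x)$.

(iii) Let $\underline k(x):=\min K_{\theta+C\eps}(x)$. Every equilibrium, stationary or not, satisfies
\[
W^{\underline k}-C\eps\le V^i_\sigma\le W^m+C\eps\qquad\text{for }i=1,2 .
\]
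\end{thm}

The role of $\theta$ can be seen as follows. Suppose a maker faces a wide quote and expects the market to settle at $k$. She can drop to $k$ now, or stay at a wider quote $a$ for one more period. If she stays, she is undercut only from the rival's last revision in that period onward. The rival's earlier quotes expire before she can react to them, so he chooses them myopically and does not undercut. If the exposed part is a fraction $\theta$ of her period, dropping is optimal only when $f(x,a)-\theta\ell(x,a,k)\le f(x,k)$. The main step of the proof shows that the quote at which the market settles can only tighten over time. One revision with small exposure therefore constrains all earlier play.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, after adjusting $C$ and $\eps_0$, the following hold.

(i) Let $\eta=0$, and let $\Delta\to0$ with $\theta$ fixed and different from every threshold. The set of stationary equilibrium value pairs converges to that of $\mathcal G_0^\theta$, with Hausdorff distance $O(\Delta)$.

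(ii) Every equilibrium satisfies $V_\sigma^i\ge(1-\theta)W^m-C\eps$.

(iii) If $\Delta_1/\Delta_2$ is irrational, or equals $p/q$ in lowest terms with $p+q>1/\vartheta_0$, then every equilibrium satisfies $\|V_\sigma^i-W^m\|\le C\eps$. If $p+q<1/\vartheta_0$, then for a suitable offset some equilibrium satisfies $\|V_\sigma^i-W^m\|\ge1/C$.
\end{cor}

By (ii), competition at ratio $p/q$ removes at most a fraction $1/(p+q)$ of the monopoly profit in the limit, whatever the intensity functions. This fraction cannot be improved. If $g(z)=0$ for $z>0$, then $K_\theta(x)$ consists of all quotes in the menu with $f(x,k)\ge(1-\theta)f(x,m(x))$.

The corollary also clarifies the uniqueness assumption of \citet{ZD}. If $\mathcal G_0^1$ has only one equilibrium, then $K_\theta=K_1=\{m\}$ and their limiting value is valid for all asynchronous clocks. At an irrational ratio the limiting value is unique however many equilibria $\mathcal G_0^1$ has.

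\section{Two-sided Setting}\label{sec:two}

In the two-sided game a maker may post dominated quotes, and she may answer a move on one side of the book with a move on the other. The quotes are no longer totally ordered, and we use the following assumption in place of \eqref{eq:P2}.

\begin{assumption}\label{as:2}
For each $x$, the function $f(x,\cdot)$ is injective on $A(x)$.
\end{assumption}

If $\lambda$ is strictly decreasing, a tie between two given quotes is a nontrivial linear equation in $(c^{\rm ask},c^{\rm bid})$. The assumption then holds for all fees outside finitely many lines. It does exclude exactly equal fees when $N_P\ge3$, because mirror-image quotes tie. We define $m$ and $W^m$ as before.

\subsection{Clocks close to the common clock}

\begin{thm}\label{thm:near}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there are constants $C$ and $\zeta>0$, depending only on $u,Q,\gamma$, with the following property. Suppose that the clocks are asynchronous, that $\eps\le\zeta$, and that either

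(a) $0<|\Delta_1-\Delta_2|\le\zeta\Delta$, or

(b) $\Delta_1=\Delta_2$ and one maker revises at most $\zeta\Delta$ after the other.

\noindent Then the two-sided game has a stationary equilibrium. In every equilibrium, stationary or not, both makers always answer $m(x)$ with $m(x)$ at mid-price $x$, and
\[
\|V_\sigma^i-W^m\|\le C\eps\qquad\text{for }i=1,2 .
\]
\end{thm}

Thus the tight-spread equilibria of the common clock disappear under any sufficiently small lag, and under any sufficiently small detuning that leaves the clocks asynchronous.

\subsection{Clocks with common revision times}

At an irrational ratio the clocks coincide at most once and are asynchronous afterwards. At a rational ratio they may coincide periodically. Both old quotes expire at such a time, so the makers choose independently, with distributions that depend only on $(t,x)$. Competition again fades as the fraction becomes more complicated.

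\begin{prop}\label{prop:ties}
Under Assumption~\ref{as:1}, consider the one-sided game, or the two-sided game with Assumption~\ref{as:2}. Let $\Delta_1/\Delta_2=p/q$ in lowest terms and $T_1\cap T_2\neq\emptyset$. For all sufficiently small $\eps$, every equilibrium satisfies
\[
V^1_\sigma\ge\Big(1-\frac1p\Big)W^m-C\eps,\qquad V^2_\sigma\ge\Big(1-\frac1q\Big)W^m-C\eps .
\]
Here $C$ and the bound on $\eps$ may also depend on $p$ and $q$.
\end{prop}

\section{Numerical Illustration}\label{sec:num}

Take the one-sided game with $\lambda(d)=\alpha e^{-\kappa d}$, $g(z)=e^{-\nu z}$, $0<\nu\le2\kappa$ and fee $c$. Consider a mid-price from which the price grid extends beyond the half-spread $c+1/\kappa$. Then the tightest half-spread in $K_\theta(x)$ lies within $\delta_P$ of
\begin{equation}\label{eq:spread}
c+\frac1{\kappa+\theta\nu}.
\end{equation}
Indeed, in $\mathcal G_0^\theta$, widening by $z$ from the common half-spread $c+y$ earns a positive multiple of $\chi(z)=(y+z)e^{-\kappa z}(1-\theta+\theta e^{-\nu z})$. With $\pi=\theta e^{-\nu z}/(1-\theta+\theta e^{-\nu z})\in[0,\theta]$, we have
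\[
(\log\chi)'=\frac1{y+z}-\kappa-\nu\pi,\qquad(\log\chi)''=-\frac1{(y+z)^2}+\nu^2\pi(1-\pi).
\]
So $\log\chi$ is concave while $y+z\le1/\kappa$ and decreasing afterwards. No widening is profitable if $y\ge1/(\kappa+\theta\nu)$, and widening by one tick is profitable if $y+\delta_P<1/(\kappa+\theta\nu)$. This gives \eqref{eq:spread}.

The table evaluates \eqref{eq:spread} for $\kappa=2$, $\nu=4$ and $c=0$. Each rational ratio is given the asynchronous offset that maximizes $\theta$.
\begin{center}\small
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
$\Delta_1:\Delta_2$ & common clock & $1:1$ & $2:1$ & $3:2$ & $10:9$ & $100:99$ & irrational\\\hline
$\theta$ & $1$ & $1/2$ & $1/3$ & $1/5$ & $1/19$ & $1/199$ & $0$\\\hline
Half-spread & $0.167$ & $0.250$ & $0.300$ & $0.357$ & $0.452$ & $0.495$ & $0.500$\\\hline
\end{tabular}
\end{center}
A speed difference of one percent weakens competition far more than a speed difference of a factor of two.

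\section{Conclusion and Discussion}\label{sec:concl}

When competing makers choose their own sampling frequencies, the continuous-time limit retains a trace of the two clocks. In the model of \citet{ZD}, this trace is a factor $\theta$ on the loss from being undercut. The factor is large enough to hold profits below the monopoly level only when the frequencies are in the ratio of small integers.

Several questions remain open. We have not characterized the equilibria at general ratios when dominated quotes or linked sides are allowed. Our clocks are deterministic and commonly known, which matters because the proof uses revisions far in the future; random jitter would need a separate analysis. Models in which tied quotes split the order flow are not small perturbations of ours. Finally, our results concern equilibria, and we do not claim that a given learning algorithm reaches one.

\appendix
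\section{Proofs of Lemmas \ref{lem:theta} and \ref{lem:limit}}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
In the rational case, the differences $t-s$ with $t\in T_2$ and $s\in T_1$ form the set $(\xi+\mathbb Z)h$. The shortest leads are therefore $\xi h$ and $(1-\xi)h$, and dividing by $qh$ and $ph$ gives the formula. In the irrational case, $T_2$ is dense modulo $\Delta_1$, so $\theta=0$. In both cases the infimum is unchanged if $s$ is restricted to exceed any fixed time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
The mid-price is exogenous, so a stationary profile is an equilibrium from every state exactly when it is a Nash equilibrium of the static game at every $x$. In such a static equilibrium, let $k$ be the tightest quote used by either maker, say by $\MM_1$. She earns $f(x,k)$. If the tightest quote used by $\MM_2$ were some $k'>k$, then $\MM_1$ would earn more by posting $k'$. So both use $k$, and both earn $f(x,k)$. Posting $a$ earns at least $f(x,a)-\vartheta\ell(x,a,k)$, whence $k\in K_\vartheta(x)$. Conversely, $(k,k)$ is a static equilibrium for every $k\in K_\vartheta(x)$.
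\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{General results for controlled Markov chains on two clocks}\label{app:gen}

The results of this subsection use only \eqref{eq:P1}, so they apply to both games. Constants in $O(\cdot)$ depend only on $u,Q,\gamma,R$, and $\eps$ is taken small in terms of the same data. All payoffs are $O(1)$. Let $\mu>0$ be a lower bound for every nonzero number among
\[
\ell(x,a,b),\qquad|\ell(x,a,b)-\ell(x,a',b)|,\qquad|f(x,a)-f(x,a')|,
\]
where $a,a'\in A(x)$ and $b\in\mathcal A$.

\paragraph{Handovers.}
Call a revision a \emph{handover} if the next revision belongs to the rival, and \emph{interior} otherwise. The handovers $t_1<t_2<\cdots$ alternate between the makers. Let $w_n\in(0,\Delta]$ be the time from $t_n$ to the next revision, let $\tau_n$ be the period of the maker who moves at $t_n$, and let $L_n=t_{n+2}-t_n$. For that maker, $[t_n,t_{n+2})$ has four consecutive parts:
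\begin{enumerate}
\item for a time $w_n$, her new quote faces the rival's old quote;
\item until $t_{n+1}$, it faces the rival's interior quotes, if there are any;
\item for a time $w_{n+1}$, it faces the quote $Y$ posted by the rival at $t_{n+1}$;
\item for the remaining time, if there is any, her own interior quotes face $Y$.
\end{enumerate}
The first three parts have total length $\tau_n$, and $\Delta/R\le\tau_n\le L_n\le2\Delta$. Put $\theta_n=w_{n+1}/\tau_n$. Any interval $[s,t]$ in the definition of $\theta$ contains a handover of $\MM_j$ together with the revision that follows it. With the last sentence of the proof of Lemma~\ref{lem:theta}, this gives
\begin{equation}\label{eq:liminf}
\theta\le\theta_n\le1,\qquad\liminf_{n\to\infty}\theta_n=\theta .
\end{equation}

\paragraph{Freezing the mid-price.}
Let $P_L=e^{L(Q-\gamma I)}$, a positive operator of norm $e^{-\gamma L}$. Over a time $L=O(\Delta)$ starting from mid-price $x$, under any strategies, $X$ jumps with probability $O(L)$. Moreover,
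\begin{equation}\label{eq:dynkin}
e^{-\gamma L}E[Z(X_L)]=P_LZ(x)+O(\eta L)
\end{equation}
for every function $Z=O(1)$ on $\mathcal S_X$. This is Dynkin's formula applied to $e^{-\gamma s}P_{L-s}Z(X_s)$. We write $\widehat E$ for expectation in the \emph{frozen play}, in which the strategies are run with the mid-price held at $x$. Using the same randomization, the frozen play and the actual play agree until the first jump.

For a Markov profile $\sigma$, let $J_t(x,a,b)$ be the mover's payoff, discounted to $t$, if she posts $a$ at time $t$ in state $(x,b)$ and $\sigma$ is followed afterwards. By the one-shot deviation principle, $\sigma$ is an equilibrium exactly when each $\sigma_t(\cdot\mid x,b)$ is supported on the maximizers of $J_t(x,\cdot,b)$ over $A(x)$. A quote in the support of $\sigma_t(\cdot\mid x,b)$ is called a \emph{reply} to $b$. Let $V_n(x,b)$ be the mover's payoff under $\sigma$ at $t_n$, and put
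\[
F_n(x,a):=J_{t_n}(x,a,a).
\]
Finally, let $\Pi_n(x,a)$ be the expected undiscounted integral of her reward rate $u$ over $[t_n,t_{n+2})$, in the frozen play that starts with both quotes equal to $a$.

\begin{lem}\label{lem:exp}
There is a constant $C_1>0$ such that the following hold for every Markov profile.

(a) At a handover, $|J_{t_n}(x,a,b)-F_n(x,a)+w_n\ell(x,a,b)|\le C_1\eps w_n$.

(b) At an interior revision, every maximizer of $J_t(x,\cdot,b)$ maximizes $u(x,\cdot,b)$ over $A(x)$ up to $O(\eps)$.

(c) For every function $Z=O(1)$ on $\mathcal S_X$, with $X'=X_{t_{n+2}}$,
\[
F_n(x,a)=\Pi_n(x,a)+P_{L_n}Z(x)+e^{-\gamma L_n}E\big[V_{n+2}(X',Y)-Z(X')\big]+O(\eps\Delta).
\]
\end{lem}

\begin{proof}
Let $w$ be the time from $t$ to the next revision, and let $Z_{a,b}$ be the current mover's continuation payoff there, as a function of the mid-price. By \eqref{eq:dynkin},
\[
J_t(x,a,b)=w\,u(x,a,b)+P_wZ_{a,b}(x)+O(\eps w).
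\]
After a handover, $b$ expires at the next revision, so $Z_{a,b}$ does not depend on $b$. Subtracting the case $b=a$ gives (a). After an interior revision it is $a$ that expires, so $Z_{a,b}$ does not depend on $a$. This gives (b).

For (c), the expected discounted reward on $[t_n,t_{n+2})$ is $\Pi_n(x,a)+O(\Delta^2+\eta\Delta)$, and the rest of the payoff is $e^{-\gamma L_n}E[V_{n+2}(X',Y)]$. Add and subtract $Z(X')$ and use \eqref{eq:dynkin}.
\end{proof}

\begin{lem}\label{lem:fix}
Given nonempty sets $A'(x,b)\subseteq A(x)$, there is a stationary profile whose interior replies maximize $J_t(x,\cdot,b)$ over $A(x)$ and whose handover replies maximize it over $A'(x,b)$. In particular, a stationary equilibrium exists.
\end{lem}

\begin{proof}
The stationary profiles form an at most countable product of simplices, which is a compact convex subset of a locally convex space. Each $J_t(x,a,b)$ is continuous on it, being a uniform limit of finite-horizon payoffs. For a stationary profile, both $J_t$ and the type of the revision depend on $t$ only through the mover and the time left until the rival's next revision. So the correspondence that sends $\sigma$ to the stationary profiles supported on the stated maximizers has nonempty convex values and a closed graph. Such a correspondence has a fixed point \citep{Gl}.
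\end{proof}

For the rest of this subsection, $\sigma$ is an equilibrium. We fix $x$ and omit it when no confusion can arise. Put
\[
U_n:=\max_{a\in A(x)}F_n(a),\qquad D_n(b):=\min_{a\in A(x)}\{U_n-F_n(a)+w_n\ell(a,b)\}.
\]
Then $0\le D_n\le w_n\bar\ell$, where $\bar\ell$ is the largest value of $\ell$, and Lemma~\ref{lem:exp}(a) gives $V_n(b)=U_n-D_n(b)+O(\eps\Delta)$. Apply Lemma~\ref{lem:exp}(c) with $Z=U_{n+2}$. The bracket there is $O(\Delta)$, so freezing it and dropping the discount costs $O(\Delta^2)$. Hence
\begin{equation}\label{eq:E}
F_n(a)=\Pi_n(a)-\widehat E[D_{n+2}(Y)]+P_{L_n}U_{n+2}(x)+O(\eps\Delta),
\end{equation}
where $Y$ has distribution $\sigma_{t_{n+1}}(\cdot\mid x,a)$.

Let $\rho(a)$ be the number of quotes strictly tighter than $a$. Define the \emph{anchor} $k_n=k_n(x)$ as a maximizer over $A(x)$ of
\[
F_n(a)-3C_1\eps w_n\rho(a),
\]
with ties broken in a fixed order. The small penalty lets us control the replies even when the mover is indifferent between several quotes.

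\begin{lem}\label{lem:anchor}
At the handover $t_n$, the following hold.

(a) $F_n(k_n)=U_n+O(\eps w_n)$, and hence $D_n(k_n)=O(\eps\Delta)$.

(b) If $b\ge k_n$, no reply to $b$ is strictly tighter than $k_n$.

(c) Every reply $y$ to any $b$ satisfies $\ell(y,b)\le\ell(k_n,b)$.

(d) The only reply to $k_n$ is $k_n$.
\end{lem}

\begin{proof}
Part (a) holds because $\rho$ is bounded. If $y<k_n\le b$, then neither $y$ nor $k_n$ suffers a loss against $b$, and $F_n(y)\le F_n(k_n)-3C_1\eps w_n$. By Lemma~\ref{lem:exp}(a), $y$ is strictly worse than $k_n$, which proves (b). If $y$ is a reply to $b$, then
\[
w_n[\ell(y,b)-\ell(k_n,b)]\le F_n(y)-F_n(k_n)+2C_1\eps w_n\le O(\eps w_n).
\]
The bracket is thus less than $\mu$, so it is nonpositive, which proves (c). For $b=k_n$, (c) and \eqref{eq:P1} give $y\le k_n$, and then (b) gives (d).
\end{proof}

\begin{lem}\label{lem:sum}
Suppose that $U_n=L_nh_n+P_{L_n}U_{n+2}+r_n$ as functions on $\mathcal S_X$, where $\|r_n\|=O(\Delta)$ for all $n$ and $\|r_n\|=O(\eps\Delta)$ for all but $O(1)$ values of $n$. If two rules $k',k''$ satisfy $f^{k'}\le h_n\le f^{k''}$ for all $n$, then
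\[
W^{k'}-O(\eps)\le V^i_\sigma\le W^{k''}+O(\eps)\qquad\text{for }i=1,2.
\]
\end{lem}

\begin{proof}
The first handover $t_n$ of $\MM_i$ occurs by time $2\Delta$, and $V_n=U_n+O(\Delta)$. So $V^i_\sigma=U_n+O(\Delta)$. Iterating the recursion gives
\[
U_n=\sum_{j\ge0}L_{n+2j}P_{t_{n+2j}-t_n}h_{n+2j}+\frac{O(\eps\Delta)}{1-e^{-\gamma\Delta/R}}+O(\Delta),
\]
and the last two terms are $O(\eps)$. By positivity, the sum is bounded by the sums obtained on replacing every $h_{n+2j}$ by $f^{k'}$ or by $f^{k''}$. For a fixed rule $k$, this is a Riemann sum of mesh at most $2\Delta$ for $\int_0^\infty P_tf^k\,dt=W^k$. Its error is $O(\Delta)$, because the integrand has derivative $O(e^{-\gamma t})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

In the one-sided game, let $\bar u(b)=\max_{a\in A(x)}u(x,a,b)$, which is nondecreasing in $b$. Consider any profile whose interior replies are optimal. Against $a\in A(x)$, a strictly tighter quote earns at most $f(a)-\mu$, so by Lemma~\ref{lem:exp}(b) interior replies never undercut $a$. Adding up the four parts of $[t_n,t_{n+2})$ gives
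\begin{equation}\label{eq:Pi}
\Pi_n(a)=\tau_nf(a)+\widehat E\big[(L_n-\tau_n)\bar u(Y)-w_{n+1}\ell(a,Y)\big]+O(\eps\Delta).
\end{equation}
In an equilibrium, \eqref{eq:E} and \eqref{eq:Pi} yield
\begin{equation}\label{eq:F}
F_n(a)=\tau_nf(a)+\widehat E\big[\Phi_n(Y)-w_{n+1}\ell(a,Y)\big]+P_{L_n}U_{n+2}(x)+O(\eps\Delta),
\end{equation}
where $\Phi_n:=(L_n-\tau_n)\bar u-D_{n+2}$. This function is nondecreasing, since $\ell(a,b)$ is nonincreasing in $b$. Moreover, Lemma~\ref{lem:anchor}(b),(c) at $t_{n+1}$, together with \eqref{eq:P2}, show that in the frozen play
\begin{equation}\label{eq:sep}
a\ge k_{n+1}\ \Rightarrow\ Y\ge k_{n+1},\qquad a\le k_{n+1}\ \Rightarrow\ Y\le k_{n+1}.
\end{equation}
We now proceed in four steps.

\medskip\noindent Step 1 --- The anchors can only tighten: $k_n\ge k_{n+1}$.

Let $k=k_{n+1}$ and $a<k$. By \eqref{eq:sep}, posting $k$ at $t_n$ draws the reply $k$, and posting $a$ draws a reply $Y\le k$. Since $\Phi_n$ is nondecreasing, \eqref{eq:F} gives
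\[
F_n(a)-F_n(k)\le\tau_n[f(a)-f(k)]+O(\eps\Delta)\le-\mu\Delta/(2R).
\]
By Lemma~\ref{lem:anchor}(a), $a\ne k_n$. So the sequence $k_n(x)$ is nonincreasing. It changes at most $|\mathcal A|$ times and eventually equals some $k_\infty(x)$.

\medskip\noindent Step 2 --- The final anchor satisfies $k_\infty\in K_{\theta+C\eps}$.

Suppose that $k_n=k_{n+1}=k$, and let $a>k$. Posting $a$ draws a reply $Y\ge k$, so $\Phi_n(Y)\ge\Phi_n(k)$ and $\ell(a,Y)\le\ell(a,k)$. By \eqref{eq:F},
\[
F_n(a)-F_n(k)\ge\tau_n[f(a)-f(k)-\theta_n\ell(a,k)]-O(\eps\Delta).
\]
The left side is at most $O(\eps\Delta)$ by Lemma~\ref{lem:anchor}(a). Hence
\begin{equation}\label{eq:sus}
f(a)-\theta_n\ell(a,k)\le f(k)+O(\eps)\qquad\text{for all }a>k .
\end{equation}
This holds with $k=k_\infty$ for all large $n$. By \eqref{eq:liminf} and $\ell(a,k)\ge\mu$, we obtain $k_\infty(x)\in K_{\theta+C\eps}(x)$ for a sufficiently large $C$.

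\medskip\noindent Step 3 --- Prove (i) and (iii).

Suppose that $k_n=k_{n+1}=k_{n+2}=k$. Since $\theta_n\le1$, \eqref{eq:sus} gives $\bar u(k)=f(k)+O(\eps)$. Also $D_{n+2}(k)=O(\eps\Delta)$. Taking $a=k$ in \eqref{eq:F} therefore gives
\[
U_n(x)=L_nf(x,k_n(x))+P_{L_n}U_{n+2}(x)+O(\eps\Delta).
\]
By Step 1, this holds for all $x$ except at no more than $2|\mathcal A||\mathcal S_X|$ indices $n$. At those indices it holds with error $O(\Delta)$, by \eqref{eq:E}. Since $\underline k\le k_\infty\le k_n\le m$, Lemma~\ref{lem:sum} proves (iii).

Now let $\sigma$ be stationary. At a rational ratio, $k_n$ is periodic and nonincreasing, hence constant. At an irrational ratio, $\theta=0$ and $C\eps<\vartheta_0$, so $k_\infty=m$ and $k_n=m$ for all $n$. In both cases Lemma~\ref{lem:sum} with $k'=k''=k_\infty$ proves (i).

\medskip\noindent Step 4 --- Prove (ii).

Let $k\in K_{\theta-C\eps}$. The constants in $O(\cdot)$ below do not depend on $C$. Apply Lemma~\ref{lem:fix} with
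\[
A'(x,b)=\begin{cases}\{k(x)\}&\text{if }b\ge k(x),\\ \{a\in A(x):a\le k(x)\}&\text{if }b<k(x).\end{cases}
\]
We show that these constraints do not bind in the resulting profile $\sigma$. Put $Z_n(x)=F_n(x,k(x))$ and
\[
M:=\sup_{n,x}\ \max_{a\in A(x),\,a\le k(x)}[F_n(x,a)-Z_n(x)]\in[0,\infty).
\]
The quote $k(x)$ is always allowed, so Lemma~\ref{lem:exp}(a) gives
\[
-O(\Delta)\le V_n(x,b)-Z_n(x)\le M+O(\eps\Delta),
\]
and $V_n(x,k(x))=Z_n(x)$. Use Lemma~\ref{lem:exp}(c) with $Z=Z_{n+2}$. For every $a$, its expectation term is at most $M+O(\eps\Delta)$. For $a=k(x)$ that term is at least $-O(\Delta^2)$, because the bracket vanishes unless the mid-price jumps. Thus, omitting $x$,
\begin{equation}\label{eq:cmp}
F_n(a)-F_n(k)\le\Pi_n(a)-\Pi_n(k)+M+O(\eps\Delta).
\end{equation}

For $a<k$, the constraints force $Y\le k$. By \eqref{eq:Pi} and \eqref{eq:cmp}, $F_n(a)-F_n(k)\le M-\mu\Delta/(2R)$. Taking the supremum gives $M\le\max\{0,M-\mu\Delta/(2R)\}$, so $M=0$.

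For $a>k$, the constraints force $Y=k$. Using \eqref{eq:Pi}, \eqref{eq:cmp}, $\theta_n\ge\theta$ and $k\in K_{\theta-C\eps}$, we get
\[
F_n(a)-F_n(k)\le\tau_n[f(a)-f(k)-\theta_n\ell(a,k)]+O(\eps\Delta)\le-C\eps\mu\Delta/R+O(\eps\Delta).
\]

So for $C$ large and $\eps$ small, $F_n(a)\le F_n(k)-3C_1\eps\Delta$ for every $a\ne k$. Each quote $a\in A(x)\setminus A'(x,b)$ also has $\ell(a,b)\ge\ell(k,b)$. By Lemma~\ref{lem:exp}(a), it is strictly worse than $k$ against $b$. Hence $\sigma$ is an equilibrium.

For $a>k$ we have $u(x,a,k)\le f(k)-(1-\theta)\ell(a,k)\le f(k)-\mu/2$, since $\theta\le1/2$. So $\bar u(k)=f(k)$, and the interior replies to $k$ also equal $k$. Finally, $U_n=F_n(k)$ and $D_n(k)=0$, so \eqref{eq:F} gives $U_n=L_nf^k+P_{L_n}U_{n+2}+O(\eps\Delta)$. Lemma~\ref{lem:sum} yields \eqref{eq:close}. \qed

\subsection{Proof of Corollary \ref{cor}}

If $\theta$ is not a threshold, then $K_{\theta-C\Delta}=K_\theta=K_{\theta+C\Delta}$ for small $\Delta$. So (i) follows from Theorem~\ref{thm:main}(i),(ii) and Lemma~\ref{lem:limit}.

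For $\vartheta\ge0$ and $k\in K_\vartheta$, taking $a=m$ in the definition and using $\ell\le f$ gives $f^k\ge(1-\vartheta)f^m$. So (ii) follows from Theorem~\ref{thm:main}(iii).

In the first case of (iii), Lemma~\ref{lem:theta} gives $\theta\le1/(\lfloor1/\vartheta_0\rfloor+1)<\vartheta_0$. Hence $\underline k=m$ for small $\eps$, uniformly in the clocks, and Theorem~\ref{thm:main}(iii) applies. In the second case, choose the offset with $\theta=1/(p+q)>\vartheta_0$. Only finitely many such values of $\theta$ occur, so for small $\eps$ the set $K_{\theta-C\eps}$ contains a rule $k\ne m$. Since $W^k\ne W^m$, Theorem~\ref{thm:main}(ii) completes the proof. \qed

\section{Proof of Theorem \ref{thm:near}}

We take $\zeta\le1/2$ and use Section~\ref{app:gen} with $R=2$. Existence follows from Lemma~\ref{lem:fix}. Fix an equilibrium and a mid-price $x$, and let $H=\lceil2\bar\ell/\mu\rceil$.

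\medskip\noindent Step 1 --- There are arbitrarily late stretches with a leader and a follower.

We find arbitrarily large $r$ such that no interior revision lies between $t_{r-1}$ and $t_{r+2H+3}$, and
\[
w_n\le(H+3)\zeta\Delta\qquad\text{for }n=r-1,r+1,\dots,r+2H+3 .
\]
We call the maker who moves at these indices the leader. In case (b) the claim is immediate.

In case (a), say $\Delta_1=\Delta_2+\beta$ with $\beta>0$, and take $\zeta$ so small that $(H+3)\beta<\Delta_2$. Let $y$ be the time from a revision of $\MM_1$ to the next revision of $\MM_2$. If $y>\beta$, then $\MM_2$ revises exactly once before $\MM_1$ does so again, and $y$ is replaced by $y-\beta$. Otherwise $y$ is replaced by a number above $\Delta_2-\beta$. So $y$ lies in $((H+2)\beta,(H+3)\beta]$ infinitely often, and each such revision starts a stretch with leader $\MM_1$.

\medskip\noindent Step 2 --- In each stretch, $k_{r-1}=k_r=m$.

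Let $n\in\{r,r+2,\dots,r+2H\}$. Both periods equal $\Delta+O(\zeta\Delta)$, and both $w_{n+1}$ and $D_{n+1}$ are $O(\zeta\Delta)$. Since there are no interior revisions, \eqref{eq:E} becomes
\begin{align}
F_{n-1}(a)&=\Delta f(a)-w_n\widehat E[\ell(a,Y)]+B_{n-1}+O(\zeta\Delta),\label{eq:lead}\\
F_n(a)&=\Delta f(a)-\widehat E[D_{n+2}(Y)]+B_n+O(\zeta\Delta).\label{eq:foll}
\end{align}
Here $B_{n-1}$ and $B_n$ do not depend on $a$, and in each line $Y$ is the reply to $a$ at the next handover.

For each leader index $j$, let $\mathcal Z_j$ be the set of all replies at $t_j$ and mid-price $x$, to any standing quote. Since $w_{n-1}=O(\zeta\Delta)$, Lemma~\ref{lem:exp}(a) shows that each $z\in\mathcal Z_{n-1}$ satisfies $F_{n-1}(z)\ge F_{n-1}(k_n)-O(\zeta\Delta)$. By Lemma~\ref{lem:anchor}(d), the loss term in \eqref{eq:lead} vanishes at $a=k_n$. Hence $f(z)\ge f(k_n)-O(\zeta)$, and for small $\zeta$ Assumption~\ref{as:2} gives
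\begin{equation}\label{eq:dich}
z=k_n\quad\text{or}\quad f(z)\ge f(k_n)+\mu\qquad\text{for all }z\in\mathcal Z_{n-1}.
\end{equation}

For each follower index $j$, put $d_j=\max_{z\in\mathcal Z_{j-1}}D_j(z)$. In the first case of \eqref{eq:dich}, $D_n(z)\le C_2\eps\Delta$ for a constant $C_2$, by Lemma~\ref{lem:anchor}(a). In the second case, \eqref{eq:foll} and $Y\in\mathcal Z_{n+1}$ give
\[
D_n(z)\le U_n-F_n(z)\le F_n(k_n)-F_n(z)+O(\eps\Delta)\le d_{n+2}-\mu\Delta+O(\zeta\Delta).
\]
Thus, for small $\zeta$,
\[
d_n\le\max\{C_2\eps\Delta,\ d_{n+2}-\mu\Delta/2\}.
\]
Starting from $d_{r+2H+2}\le\bar\ell\Delta$ and applying this $H$ times, we obtain $d_{r+2}\le C_2\eps\Delta$. Then \eqref{eq:foll} reads $F_r(a)=\Delta f(a)+B_r+O(\zeta\Delta)$, so $k_r=m$. By Lemma~\ref{lem:anchor}(d), $k_{r-1}\in\mathcal Z_{r-1}$, and \eqref{eq:dich} forces $k_{r-1}=m$.

\medskip\noindent Step 3 --- The monopoly anchor propagates backward.

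This is the usual backward induction in common-interest games; compare \citet{LM} and \citet{CKLS}. Every $a\ne m$ has $u(x,a,b)\le f(m)-\mu$ for all $b$. So the only interior reply to $m$ is $m$, by Lemma~\ref{lem:exp}(b).

Suppose that $k_{n+1}=k_{n+2}=m$. Posting $m$ at $t_n$ keeps both quotes at $m$ in the frozen play, so $\Pi_n(m)=L_nf(m)$, and $D_{n+2}(m)=O(\eps\Delta)$. Any other $a$ has $\Pi_n(a)\le L_nf(m)-\mu\tau_n$, and $D_{n+2}\ge0$. By \eqref{eq:E} and Lemma~\ref{lem:anchor}(a),
\[
k_n=m,\qquad U_n(x)=L_nf(x,m(x))+P_{L_n}U_{n+2}(x)+O(\eps\Delta).
\]
Since $r$ can be arbitrarily large, this holds for every $n$ and every $x$. Lemma~\ref{lem:anchor}(d) gives the claim about replies, and Lemma~\ref{lem:sum} gives the claim about values. \qed

\section{Proof of Proposition \ref{prop:ties}}

Write $\Delta_1=ph$ and $\Delta_2=qh$. As in \citet{LS}, the common revision times cut the game into blocks, here of length $L=pqh=O(\Delta)$. Constants now depend on $p$ and $q$. The continuation payoff at the end of a block depends only on the mid-price. By \eqref{eq:dynkin}, a mover's objective within a block is therefore her frozen reward up to the end of the block, plus a term independent of her quote, plus $O(\eps\Delta)$.

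We claim that at every non-simultaneous revision the only reply to $m(x)$ at mid-price $x$ is $m(x)$. Suppose this holds at all later revisions inside the block. Then posting $m$ against $m$ earns $f(m)$ until the block ends. Any other quote earns at most $f(m)-\mu$ for one full period, which lies in the block, and at most $f(m)$ afterwards. The claim follows by backward induction.

Now let $\MM_1$ post $m(X_t)$ at each of her revisions. In the frozen play of a block, the rival's quote equals $m$ from time $\Delta_2=L/p$ onward. Before that, her reward rate is nonnegative by \eqref{eq:P1}. Her payoff $Z_j$ at the start of block $j$ thus satisfies
\[
Z_j\ge(1-1/p)Lf^m+P_LZ_{j+1}-O(\eps\Delta).
\]
The first block starts at time $O(\Delta)$. Iterating as in Lemma~\ref{lem:sum} shows that this strategy earns at least $(1-1/p)W^m-O(\eps)$, and her equilibrium value is no smaller. The argument for $\MM_2$ is the same, with $q$ in place of $p$. \qed

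\end{document}
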